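# Removing Pervasive Hidden Confounding from Sparse Nonparametric Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that exploit pervasive confounding typically require linear or additive structural equations, a confounder with finitely many states, or a proxy that is assumed to be sufficient. We study structural equations of unrestricted form on an unknown directed acyclic graph with $p$ vertices and bounded degree, assuming that conditional densities are bounded above and below. We call the confounding pervasive if the hidden variable can change the law of a few variables only as much as it changes the joint law per variable. Let $h$ bound the mutual information between the confounder and the observed vector. Within the pervasive class, a causal order identifies the interventional distribution of every treatment up to $O((h/p)^{1/8})$ in total variation. Without an order, and under strong faithfulness, the Markov equivalence class is identified exactly once $h/p$ is below a constant. The condition $h=o(p)$ is necessary for the worst-case error to vanish, and neither pervasiveness nor the degree bound can be dropped. We also construct an estimator for categorical variables and for variables in $[0,1]$ with Lipschitz densities. Suppose in addition that the confounder is bounded, has fixed dimension and acts in a Lipschitz manner, and that $p$ exceeds a constant. Then $O(\log p)$ observations and polynomial time suffice to recover the equivalence class and, once the edges at the treatment are oriented, to estimate all total effects to any fixed accuracy.

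**Keywords:** causal effect estimation, pervasive confounding, directed acyclic graphs, proxy variables, pseudo-likelihood

## 1. Introduction

Unmeasured confounding is the main obstacle to learning causal effects from observational data. In many large studies, a hidden factor such as ancestry, batch or the state of a market acts on a great many recorded variables. This can destroy every conditional independence among them. It also leaves many traces, from which one may hope to reconstruct the factor and adjust for it.

This hope has been realized under restrictions on functional form. Frot et al. (2019) and Shah et al. (2020) treat linear models. Agrawal et al. (2023) treat causal additive models with Gaussian noise, and estimate a low-rank proxy $\mathbb E[X\mid H]$ of the confounder $H$ by principal components. Li et al. (2024) allow nonlinear effects, with additive confounding and a growth condition. Shah et al. (2022) work in an exponential family, and Feng (2020) uses a nonlinear factor model for auxiliary measurements of the confounder. The proposal of Wang and Blei (2019) to adjust for a fitted latent variable fails to identify effects in general (D'Amour, 2019).

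Arbitrary structural equations have been handled when $H$ has finitely many states. Gordon et al. (2023) identify such mixtures on a known graph. Mazaheri et al. (2026) identify a bounded-degree graph on categorical variables up to Markov equivalence, for generic parameters. The survey of Sood and Shah (2026) lists continuous latent spaces among the open directions.

Chen et al. (2025) pose the general problem. They allow arbitrary equations $X_j=f_j(X_{\mathrm{pa}(j)},H,\epsilon_j)$ and estimate total effects by adjusting for a proxy derived from $\mathbb E[X\mid H]$. Their theory assumes that the proxy is sufficient, that it is estimated accurately, and that a causal order is known. This leaves open whether pervasive confounding can be removed in their model at all.

We show that it can, when the graph has bounded degree and the conditional densities are bounded above and below. There are two difficulties. First, the variables may be strongly dependent at long range even given $H$, so averages over variables need not concentrate. Second, a reconstruction of $H$ uses descendants of the treatment, so adjusting for it can create bias. We meet the first by working with the conditional law of each variable given all the others. We meet the second by using the reconstruction only through functions that are Hölder continuous in those laws.

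The contributions are as follows.

- **Identification.** We give a nonparametric definition of pervasiveness. Among models that satisfy it, a causal order determines every interventional distribution as $I(X;H)/p\to0$. Under strong faithfulness, the Markov equivalence class is determined without an order (Theorem 2). No vertex is excepted, and no parameter is assumed generic.
- **Necessity.** Sublinear information is necessary for this conclusion about effects. It also fails without pervasiveness, or with a bound on in-degrees only (Theorem 3).
- **Estimation.** For categorical variables, or variables in $[0,1]$ with Lipschitz densities, we construct a proxy for each unit and bound its error. It yields the equivalence class and, given the parents of the treatment, unit-level and average total effects (Theorem 4 and Corollary 5).

Several tools are borrowed. Jiang et al. (2023) bound a single effect through the entropy of a confounder. Our first estimation step combines grouped heterogeneity (Bonhomme et al., 2022) with pseudo-likelihood (Besag, 1975), whose use on a single dependent sample was studied by Chatterjee (2007) and Dagan et al. (2021). We analyze it by an exponential inequality in the style of Zhang (2006). Exhaustive search on a random subset follows Arora et al. (1999).

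Section 2 sets up the model, Section 3 describes the estimator, and Section 4 states the results. Section 5 discusses limitations. The appendices contain all proofs.

## 2. Causal Effects under a Directed Acyclic Graph

### 2.1 The Model

Let $G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,p\}$, $p\ge2$, and let
$$X_j=f_j(X_{\mathrm{pa}(j)},H,\epsilon_j),\qquad j\in V,$$
where $H,\epsilon_1,\dots,\epsilon_p$ are independent. The variables $X_j$ and $H$ take values in standard Borel spaces $\mathcal X$ and $\mathcal H$. Fix a probability measure $\nu$ on $\mathcal X$, and write $\nu$ also for its products. Densities are taken with respect to $\nu$, and $\|\cdot\|$ is the $L^2(\nu)$ norm.

The *mechanism* $\pi_j^u(x_j\mid x_{\mathrm{pa}(j)})$ is the density of $X_j$ given its parents and $H=u$. The law $P_u$ of $X$ given $H=u$ has density $\prod_j\pi_j^u$.

**Assumption 1 (Sparsity and Overlap).** Every vertex has at most $d\ge1$ neighbors, counting parents and children, and $\eta\le\pi_j^u\le1/\eta$ for some $\eta>0$.

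This covers categorical variables with probabilities bounded away from zero. It also covers $X_j=f_j(X_{\mathrm{pa}(j)},H)+\epsilon_j$ with bounded $f_j$ and logistic noise, on taking $\nu$ logistic. Throughout, $C$ and $c$ denote positive constants that depend only on $d$ and $\eta$.

For $\mathcal X\subseteq[-1,1]$, define the total effect of $X_k$ on $X_j$ for a unit with $H=u$, and its average, by
$$\tau_u(k,j;x_1,x_0)=\mathbb E_u[X_j\mid \mathrm{do}(X_k=x_1)]-\mathbb E_u[X_j\mid \mathrm{do}(X_k=x_0)],\qquad \tau=\mathbb E\,\tau_H .$$
For general $\mathcal X$, let $Q_k$ be the law of $X$ when $X_k$ is replaced by an independent draw from $\nu$. The total variation distance between two such laws is the $\nu$-average over $x$ of the distance between the laws under $\mathrm{do}(X_k=x)$. It therefore controls the effects of $X_k$ on all variables at once.

### 2.2 Pervasive Confounding

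Let $S_U^u$ be the density of $X_U$ given $H=u$. Our proxy is the collection $(S_U^H)_{|U|\le d+2}$. It is sufficient by construction, since it contains every mechanism as a ratio $\pi_k^u=S^u_{\{k\}\cup\mathrm{pa}(k)}/S^u_{\mathrm{pa}(k)}$.

**Definition (Pervasiveness).** A family of functions $(s^u)_{u\in\mathcal H}$ is *$\kappa$-pervasive* if
$$\sup_x|s^u(x)-s^v(x)|^2\le\kappa\,\frac{\mathrm{KL}(P_u\|P_v)}{p}\qquad\text{for all }u,v\in\mathcal H. \tag{1}$$
Treatment $k$ is *$\kappa$-pervasively confounded* if $(\pi_k^u)$ is $\kappa$-pervasive. The *model* is $\kappa$-pervasive if $(S_U^u)$ is $\kappa$-pervasive for every $|U|\le d+2$. We always take $\kappa\ge1$.

In a $\kappa$-pervasive model, every treatment is $C\kappa$-pervasively confounded, by Lemma 6. Condition (1) does not require $H$ to act on every variable. For a linear factor model with loading matrix $\Psi$ and rows $\psi_k$, its analogue is $|\psi_k^\top w|^2\le\kappa\|\Psi w\|_2^2/p$, the usual incoherence condition.

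The next result gives sufficient conditions. Put $\mathsf d(u,v)^2=p^{-1}\sum_j\|\pi_j^u-\pi_j^v\|^2$. Let $c_{jl}$ be the largest total variation change in a mechanism of $X_j$ caused by changing the parent $x_l$ alone.

**Proposition 1.** Suppose Assumption 1 holds.

(a) If $\mathsf d(u,v)\ge\sigma$ for all $u\ne v$, the model is $C\sigma^{-2}$-pervasive.

(b) Let $\mathcal H\subseteq[0,1]^q$, and suppose $|\pi_j^u-\pi_j^v|\le\Lambda|u-v|_\infty$ pointwise. Then $I(X;H)\le q\log(1+\Lambda\sqrt p)+C$.

(c) If moreover $\mathsf d(u,v)\ge\sigma|u-v|_\infty$, every treatment is $C(\Lambda/\sigma)^2$-pervasively confounded. If also $\sum_{l\in\mathrm{pa}(j)}c_{jl}\le\varrho<1$ for all $j$, the model is $C(\Lambda/\sigma)^2(1-\varrho)^{-2}$-pervasive.

**Example 1.** Let $X_1,\dots,X_p$ be signs, with $X_1$ uniform and $P(X_j=X_{j-1}\mid X_1,\dots,X_{j-1},H)=(1+H)/2$. Let $H$ be uniform on $[1/4,1/2]$. The model is pervasive by Proposition 1(c). The products $X_{j-1}X_j$ and $X_jX_{j+1}$ are correlated given $X_j$, so $H$ creates spurious edges. Yet $\mathbb E[X\mid H]=0$, and adjusting for this conditional mean removes none of them.

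To learn the graph we need faithfulness. Say that $G$ *links* $j$ and $k$ given $T\subseteq V\setminus\{j,k\}$ if one of the following holds:

- $j$ and $k$ are adjacent;
- they have a common neighbor $l\in T$ that is a collider on the path $j-l-k$;
- they have a common neighbor $l\notin T$ that is not a collider on that path.

**Assumption 2 ($\lambda$-Faithfulness).** $I(X_j;X_k\mid X_T,H)\ge\lambda$ whenever $|T|\le d$ and $G$ links $j$ and $k$ given $T$.

This is restricted strong faithfulness (Ramsey et al., 2006; Uhler et al., 2013), stated conditionally on $H$.

## 3. Estimation of the Proxy and the Effects

We observe independent copies $X^{(1)},\dots,X^{(n)}$ of $X$, with hidden confounders $H_1,\dots,H_n$.

**Assumption 3 (Finite Approximation).** One of the following holds:

- (F) $\mathcal X$ is a finite subset of $[-1,1]$ and $\nu$ is uniform;
- (L) $\mathcal X=[0,1]$, $\nu$ is Lebesgue measure, and the mechanisms are uniformly Lipschitz in $x$.

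In addition, for some $\delta\in(0,1]$ and $K\ge2$, there are states $u_1,\dots,u_K$ and a measurable map $\iota:\mathcal H\to\{1,\dots,K\}$ with $|\pi_j^u-\pi_j^{u_{\iota(u)}}|\le\delta$ pointwise, for all $j$ and $u$.

Under this assumption, constants may also depend on $|\mathcal X|$ or on the Lipschitz constant. The estimator uses these constants and $d,\eta,\kappa,\lambda,\delta,K$. It does not use the states $u_z$ or the map $\iota$.

### 3.1 Estimation of the Proxy

Put $D=d^2$ and $\beta=\eta^{2(d+1)}$. Let $\partial j$ be the set of neighbors of $j$ in the moral graph of $G$, and let $\gamma_j^u$ be the density of $X_j$ given all other variables and $H=u$.

A *local conditional* at $j$ is a density $g_j(x_j\mid x_{N_j})$ with values in $[\beta,1/\beta]$. For $R\subseteq V$, the sets $(N_j)_{j\in R}$ are *admissible* if $j\notin N_j$, $|N_j|\le D$, and each vertex lies in at most $D$ of them. By Lemma 6, the $\gamma_j^u$ are local conditionals with the admissible sets $\partial j$. For arrays $\theta=(\theta_j)_{j\in R}$ of functions, write
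$$\|\theta\|_R^2=|R|^{-1}\sum_{j\in R}\|\theta_j\|^2 .$$

Let $\mathcal D$ be a $\delta$-net, in the supremum norm, of the local conditionals with at most $D$ conditioning arguments. In case (L), we restrict to those with the Lipschitz constant given by Lemma 6. We can take $\log|\mathcal D|\le C\ell(\delta)$, where $\ell(\delta)=\log(2/\delta)$ in case (F) and $\ell(\delta)=\delta^{-(D+1)}$ in case (L) (Kolmogorov and Tikhomirov, 1959).

**Step 1 (Clustering).** Draw a uniformly random set $R$ of $m\le p$ vertices. Maximize
$$\sum_{i=1}^n\sum_{j\in R}\log g_{j,z_i}\big(X^{(i)}_j\mid X^{(i)}_{N_j}\big)$$
over admissible sets $N_j$, functions $g_{j,z}\in\mathcal D$, and labels $z_i\in\{1,\dots,K\}$. Put $\hat\theta_i=(\hat g_{j,\hat z_i})_{j\in R}$.

The labels depend on the observed variables, so cluster averages can be biased. Two clusters with the same fitted conditionals could, for instance, be separated by the value of an outcome. The next step pools such clusters.

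**Step 2 (Bias correction).** Let $C_0$ be the constant in Lemma 8, and put $L=2C_0\sqrt\kappa$. Let $\mathcal F$ be the class of $[0,1]$-valued functions on arrays that satisfy
$$|F(\theta)-F(\theta')|\le L\|\theta-\theta'\|_R^{1/2}.$$
Divide $\mathcal X$ into bins: single points in case (F), and $B$ equal intervals in case (L). For each $|U|\le d+2$ and each product of bins $J\subseteq\mathcal X^U$, compute
$$\hat F_{U,J}\in\arg\min_{F\in\mathcal F}\sum_{i=1}^n\big(\mathbf 1\{X_U^{(i)}\in J\}-F(\hat\theta_i)\big)^2 .$$
For $x\in J$, let $\hat S_{U,i}(x)$ be $\hat F_{U,J}(\hat\theta_i)/\nu(J)$, truncated to $[\beta^{d+2},\beta^{-(d+2)}]$.

Hölder functions extend from any subset (McShane, 1934), so each regression is a convex quadratic program in at most $K$ variables.

### 3.2 Estimation of the Graph and the Effects

Let $s$ be a positive function of $x_U$, where $U=\{j,k\}\cup T$. Write $s_W$ for its integral over the coordinates outside $W$, and put $\mathsf h(s)=\int s\log s\,d\nu$. Define
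$$\mathsf I(s)=\mathsf h(s)+\mathsf h(s_T)-\mathsf h(s_{T\cup\{j\}})-\mathsf h(s_{T\cup\{k\}}),$$
$$\mathsf M_{x_k}(s)=\int x_j\,\frac{s(x_j,x_k,x_T)\,s_T(x_T)}{s_{T\cup\{k\}}(x_k,x_T)}\,d\nu(x_j,x_T).$$
These are the conditional mutual information and the back-door formula.

**Step 3 (Graph).** Put $\hat I(j,k\mid T)=n^{-1}\sum_i\mathsf I(\hat S_{U,i})$. Declare $j$ and $k$ nonadjacent if $\hat I(j,k\mid T)<\lambda/2$ for some $|T|\le d$, and record one such $T$. Declare an unshielded triple $j-l-k$ a collider if $l$ is not in the recorded set. These are the rules of the PC algorithm (Spirtes et al., 2000).

**Step 4 (Effects).** For a parent set $T$ of $k$ and $j\notin T\cup\{k\}$, put
$$\hat\tau_i=\mathsf M_{x_1}(\hat S_{U,i})-\mathsf M_{x_0}(\hat S_{U,i}),\qquad\hat\tau=n^{-1}\sum_i\hat\tau_i .$$
For $j\in T$, set both to zero.

If a causal order is available, it orients the skeleton from Step 3 and supplies $T$. Otherwise one reports an estimate for each parent set allowed by the equivalence class, as in Maathuis et al. (2009).

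## 4. Theoretical Properties

We first bound how much two explanations of the same distribution can differ. Primes refer to a second model, with its own graph and its own confounder space.

**Theorem 2 (Identification).** Let two models satisfy Assumption 1 and give the same law to $X$. Suppose $I(X;H)\le h$ and $I(X;H')\le h$, and put $\omega=\kappa^{1/4}(h/p)^{1/8}$.

(a) Let treatment $k$ be $\kappa$-pervasively confounded in both models. Suppose no parent of $k$ in either graph is a descendant of $k$ in the other. Then
$$\mathrm{TV}(Q_k,Q_k')\le C\omega .$$

(b) If both models are $\kappa$-pervasive and $\lambda$-faithful with $\lambda>C\omega$, then $G$ and $G'$ are Markov equivalent.

The graphical condition in (a) holds if the graphs share a causal order, or if $k$ has the same parents in both. Part (a) needs no faithfulness and no decay of correlations, and it imposes pervasiveness on the treatment's mechanism alone. Part (b) is exact, and it allows $h$ to be a small constant multiple of $p$.

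**Theorem 3 (Necessity).** There is an absolute constant $\kappa_0$ such that the following holds whenever $4$ divides $p$. In each case below, there are two models for $p$ signs with the same observed law, a common causal order and $\eta=1/2$.

(a) For any $0<h\le p/4$: both models have $d=1$ and information at most $h$, and both are $\kappa_0$-pervasive and $(h/p)^2/32$-faithful. Their skeletons differ, and $\mathrm{TV}(Q_1,Q_1')\ge h/(8p)$.

(b) Both have $d=1$ and information at most $\log2$, and $\mathrm{TV}(Q_1,Q_1')\ge1/8$.

(c) Both have in-degree at most one and information at most $\log 2$, all treatments are $\kappa_0$-pervasively confounded, and $\mathrm{TV}(Q_1,Q_1')\ge1/8$.

Fix $d\ge1$, $\eta\le1/2$ and $\kappa\ge\kappa_0$. Theorems 2(a) and 3(a) show that the worst-case ambiguity in the effects vanishes if and only if $h/p\to0$. Parts (b) and (c) of Theorem 3 show the need for pervasiveness and for bounded out-degree.

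**Theorem 4 (Estimation).** Let Assumptions 1 and 3 hold, and let the model be $\kappa$-pervasive. Put
$$\Delta^2=\delta^2+\frac{\log K}{m}+\frac{K\ell(\delta)+\log p}{n}.$$
In case (F), let $\varepsilon=(\kappa\Delta)^{1/4}$. In case (L), let $\varepsilon=(\kappa\Delta)^{1/(4d+12)}$ and $B=\lceil1/\varepsilon\rceil$.

(a) The proxy satisfies
$$\mathbb E\max_{|U|\le d+2}\sup_x\frac1n\sum_{i=1}^n\big|\hat S_{U,i}(x)-S_U^{H_i}(x)\big|\le C\varepsilon .$$

(b) Under Assumption 2, Step 3 returns the Markov equivalence class of $G$ with probability at least $1-C\varepsilon/\lambda$.

(c) With $T=\mathrm{pa}(k)$ in Step 4,
$$\mathbb E\max_{k\ne j}\sup_{x_0,x_1}\Big\{|\hat\tau-\tau|+\frac1n\sum_{i=1}^n|\hat\tau_i-\tau_{H_i}|\Big\}\le C\varepsilon .$$

The three terms in $\Delta^2$ are the costs of discretizing the confounder, of locating each unit, and of learning the local conditionals.

**Corollary 5.** Let Assumptions 1 and 2 and either (F) or (L) hold. Let the model be $\kappa$-pervasive, with $H$ as in Proposition 1(b). Treat all model parameters other than $n$ and $p$ as constants.

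(a) For each $\alpha>0$ there are $p_0$ and $C_1$ with the following property. If $p\ge p_0$ and $n\ge C_1\log p$, the estimator can be tuned to run in time polynomial in $n$ and $p$ so that, with probability at least $1-\alpha$, it recovers the equivalence class and the error in Theorem 4(c) is at most $\alpha$.

(b) If $n,p\to\infty$ and $\log p=o(n)$, the estimator can be tuned so that $\varepsilon\to0$.

## 5. Discussion

In a sparse graph with overlap, pervasive confounding of sublinear information can be removed without restricting the form of the structural equations. For the estimator of Section 3, sufficiency and consistency of the proxy are consequences of the model. Under strong faithfulness, the causal order is recovered up to Markov equivalence.

Several limitations remain. The exponent $1/8$ does not match the lower bound, and we make no claim that the estimation rates are optimal. The running time is a polynomial of very large degree, and we give no confidence intervals. Bounded density ratios exclude Gaussian location models, where Agrawal et al. (2023) obtain faster rates under additivity. For finitely many states, the generic result of Mazaheri et al. (2026) needs no quantitative margin, so neither result contains the other. Finally, Theorem 3(b) shows that pervasiveness cannot be verified from the observed law.

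## Appendix A. Technical Proofs

The proofs use Lemmas 6–8 of Appendix B. We also use that $\mathsf I$ is Lipschitz in $L^1(\nu)$ on functions with values in $[c,1/c]$. This holds because $t\log t$ is Lipschitz on that interval and integration contracts the $L^1$ norm.

### Proof of Proposition 1

The divergence $\mathrm{KL}(P_u\|P_v)$ is the sum of the expected divergences between mechanisms. Each divergence dominates a squared Hellinger distance. With Lemma 6, this gives $\mathrm{KL}(P_u\|P_v)\ge cp\,\mathsf d(u,v)^2$. Part (a) follows because the $S_U^u$ are bounded. The first claim of (c) is also immediate.

For (b), partition $[0,1]^q$ into cubes of side at most $\delta/\Lambda$. This gives states and a map $\iota$ as in Assumption 3, with $K\le(1+\Lambda/\delta)^q$. Then
$$I(X;H)\le\log K+\mathbb E\,\mathrm{KL}(P_H\|P_{u_{\iota(H)}})\le\log K+p\delta^2/\eta .$$
Take $\delta=p^{-1/2}$.

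For the second claim of (c), couple $P_u$ and $P_v$ by maximal couplings of the mechanisms, in causal order. The probability $r_j$ of disagreement at $j$ satisfies $r_j\le\Lambda|u-v|_\infty+\sum_lc_{jl}r_l$. Hence $r_j\le\Lambda|u-v|_\infty/(1-\varrho)$. In the notation of Lemma 6, $S_U^u(x)=\mathbb E_u\gamma_U^u(x\mid X_{\partial U})$. Therefore
$$\sup_x|S_U^u-S_U^v|\le C\Lambda|u-v|_\infty+C\sum_{l\in\partial U}r_l,$$
which proves the claim. ∎

### Proof of Theorem 2

Draw $X$ from the common law. Given $X$, draw $H$ and $H'$ independently from their posterior laws in the two models. Then $(X,H)$ and $(X,H')$ have the correct laws, and
$$I(X;H'\mid H)\le I(X,H;H')=I(X;H')\le h .$$

**Step 1: the full conditionals agree on average.** Recall the Donsker–Varadhan inequality $\mathbb E_\mu Z\le\mathrm{KL}(\mu\|\mu_0)+\log\mathbb E_{\mu_0}e^Z$. Take $\mu$ to be the law of $X$ given $(H,H')$, and $\mu_0=P_H$. Take $Z$ to be the exponent in Lemma 7, with $R=V$ and $g_j=\gamma_j'^{H'}$. Averaging over $(H,H')$ gives
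$$c_2\,p\,\mathbb E\|\gamma^H-\gamma'^{H'}\|_V^2\le h+c_1\sum_j\mathbb E\log\frac{\gamma_j^H}{\gamma_j'^{H'}}(X).$$
Divide the numerator and denominator by the observed density of $X_j$ given the remaining variables $X_{-j}$. The $j$th summand becomes
$$I(X_j;H\mid X_{-j})-I(X_j;H'\mid X_{-j})\le I(X_j;H\mid X_{-j}).$$

Color the moral graph of $G$ with $D+1$ colors, and let $A=\{j_1,\dots,j_t\}$ be a color class. The entropy of $X_{j_s}$ given $H$ and any set of other variables containing $X_{\partial j_s}$ does not depend on the set. Without $H$, removing conditioning variables increases entropy. Since $\partial j_s$ is disjoint from $A$,
$$\sum_sI(X_{j_s};H\mid X_{-j_s})\le\sum_sI(X_{j_s};H\mid X_{-A},X_{j_1},\dots,X_{j_{s-1}})=I(X_A;H\mid X_{-A})\le h .$$
Summing over colors yields
$$\mathbb E\|\gamma^H-\gamma'^{H'}\|_V^2\le Ch/p. \tag{2}$$

**Step 2: a pervasive function of one confounder is nearly a function of the other.** Let $\tilde H$ be drawn afresh from the law of $H$ given $H'$. The pair $(\tilde H,H')$ also satisfies (2), so $\mathbb E\|\gamma^H-\gamma^{\tilde H}\|_V^2\le Ch/p$.

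Let $(s^u)$ be bounded and $\kappa$-pervasive in the first model, and put $\bar s=\mathbb E[s^H\mid H']$. By Lemma 8, for all $x$,
$$|s^H(x)-\bar s(x)|\le\xi:=C_0\sqrt\kappa\;\mathbb E\big[\|\gamma^H-\gamma^{\tilde H}\|_V^{1/2}\,\big|\,H,H'\big].$$
Jensen's inequality gives $\mathbb E\xi\le C\omega^2$. Symmetrically, let $(t^{u'})$ be bounded and $\kappa$-pervasive in the second model, and put $\bar t=\mathbb E[t^{H'}\mid H]$. Then $|t^{H'}-\bar t|\le\xi'$ pointwise, with $\mathbb E\xi'\le C\omega^2$.

**Step 3: pervasive conditional densities agree.** Let $U$ and $W$ be disjoint. Suppose $s^H$ is the density of $X_U$ given $(X_W,H)$, that $t^{H'}$ is its density given $(X_W,H')$, and that both families are as in Step 2. Put
$$e=s^H-\bar t,\qquad e'=\bar s-t^{H'},\qquad\langle f,g\rangle=\int (fg)(x_U,X_W)\,d\nu(x_U).$$
The function $e$ is determined by $H$, the function $e'$ is determined by $H'$, and $|e-e'|\le\xi+\xi'$. Conditioning on $(X_W,H)$ and on $(X_W,H')$, respectively, gives
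$$\mathbb E\langle e,s^H\rangle=\mathbb E\,e(X_U,X_W),\qquad\mathbb E\langle e',t^{H'}\rangle=\mathbb E\,e'(X_U,X_W).$$
Consequently,
$$\begin{aligned}\mathbb E\langle e,e\rangle&=\mathbb E\,(e-e')(X_U,X_W)+\mathbb E\langle e'-e,t^{H'}\rangle+\mathbb E\langle e,t^{H'}-\bar t\rangle\\&\le2\,\mathbb E(\xi+\xi')+2\,\mathbb E\xi'\le C\omega^2.\end{aligned} \tag{3}$$
Here we used that $s^H$, $t^{H'}$ and $\bar t$ are probability densities in $x_U$.

**Step 4: effects.** We may assume $\omega\le1$. Take $U=\{k\}$ and $W=\mathrm{pa}(k)\cup\mathrm{pa}'(k)$. In each graph, $W$ contains the parents of $k$ and no descendant of $k$. Hence Step 3 applies with $s=\pi_k$ and $t=\pi_k'$.

For every event $A$ we have $Q_k(A)=\mathbb E[\mathbf 1_A(X)/\pi_k^H(X)]$, and likewise for $Q_k'$. Therefore
$$\mathrm{TV}(Q_k,Q_k')\le\eta^{-2}\,\mathbb E|\pi_k^H-\pi_k'^{H'}|(X)\le\eta^{-2}\big(\mathbb E|e|(X_k,X_W)+\mathbb E\xi'\big).$$
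Given $(X_W,H)$, the density of $X_k$ is at most $1/\eta$. So (3) gives $\mathbb E|e|(X_k,X_W)\le C\omega$, proving (a).

**Step 5: the graph.** Apply Step 3 with $W=\emptyset$ and $|U|\le d+2$. It gives $\mathbb E\int|S_U^H-S_U'^{H'}|\,d\nu\le C\omega$; for $\omega>1$ this is trivial. Since $\mathsf I$ is Lipschitz, for all $|T|\le d$,
$$\big|I(X_j;X_k\mid X_T,H)-I(X_j;X_k\mid X_T,H')\big|\le C\omega. \tag{4}$$

Two DAGs are Markov equivalent exactly when they have the same skeleton and the same unshielded colliders (Verma and Pearl, 1990). Suppose $G$ and $G'$ are not equivalent. After exchanging them if necessary, there are $j$ and $k$, nonadjacent in $G'$, for which one of two cases holds. Either they are adjacent in $G$, or some triple $j-l-k$ is unshielded in both graphs and a collider in exactly one.

Let $j$ precede $k$ in a causal order of $G'$, and put $T=\mathrm{pa}'(k)$. Then $I(X_j;X_k\mid X_T,H')=0$. In the second case, $l\in T$ exactly when $l$ is not a collider in $G'$. In both cases, therefore, $G$ links $j$ and $k$ given $T$. Now (4) gives $\lambda\le C\omega$, a contradiction. ∎

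### Proof of Theorem 3

Throughout, $\nu$ is uniform on $\{-1,1\}$.

(a) Put $r=p/2$. We first find a subspace $\mathcal C\subseteq\mathbb F_{101}^r$ with two properties:

1. every nonzero word of $\mathcal C$ has more than $r/4$ nonzero entries;
2. no nonzero vector in $\{0,\pm1,\pm2\}^r$ is orthogonal to $\mathcal C$.

As in the Gilbert–Varshamov argument, take the column space of a uniformly random $r\times(r/2)$ matrix. The two properties fail with probabilities at most $101^{r/2}2^r101^{-3r/4}<0.64^r$ and $5^r101^{-r/2}<0.5^r$. Their sum is below one for $r\ge2$, so $\mathcal C$ exists.

Let $a=\sqrt{h/p}\le1/2$. The first model has no edges, and $H$ is uniform on $\mathcal C$. With $\phi_l=2\pi u_l/101$, the density of $P_u$ is
$$\prod_{l=1}^r\big(1+a\,x_{2l-1}\cos\phi_l\big)\big(1+a\,x_{2l}\cos(\phi_l+\pi/3)\big).$$
The $l$th factor is a trigonometric polynomial in $\phi_l$ of degree at most two, with constant term $1+a^2x_{2l-1}x_{2l}/4$. By property 2, averaging over $\mathcal C$ removes every nonconstant character in the product. The observed density is thus
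$$\prod_l\big(1+a^2x_{2l-1}x_{2l}/4\big).$$
It is also the density of a second model, with edges $2l-1\to2l$ and a constant confounder.

In the first model, $I(X;H)\le\mathbb E\,\mathrm{KL}(P_H\|\nu)\le pa^2=h$. The map $\phi\mapsto(\cos\phi,\cos(\phi+\pi/3))$ is injective on the circle. So property 1 and Pinsker's inequality give $\mathrm{KL}(P_u\|P_v)\ge ca^2p$ for $u\ne v$. Marginal densities of at most three variables differ by at most $Ca$. The first model is therefore pervasive with an absolute constant, and it is vacuously faithful.

The second model is trivially pervasive. It is $a^4/32$-faithful by Pinsker's inequality. Finally, $X_1X_2$ has mean $0$ under $Q_1$ and mean $a^2/4$ under $Q_1'$.

(b) Let $H$ be a uniform sign, and let $\epsilon_j$ be independent signs with mean $1/2$. Put $X_1=H\epsilon_1$ and $X_2=H\epsilon_2$, and let the other variables be independent uniform signs. The same law arises without confounding from an edge $1\to2$ with $\mathbb E[X_2\mid X_1]=X_1/4$. The two interventional means of $X_1X_2$ are $0$ and $1/4$.

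(c) In the first model, put $X_j=H\epsilon_j$ for all $j$. Then $X_1$ is uniform and independent of $H'=\epsilon_1$, and $X_j=X_1H'\epsilon_j$ for $j\ge2$. This defines a second model, with confounder $H'$ and edges $1\to j$. In each model the two hidden states are at divergence at least $cp$, so all mechanisms are pervasive. The two interventional means of $X_1X_2$ are again $0$ and $1/4$. ∎

### Proof of Theorem 4

All errors are bounded, so we may assume $\varepsilon\le1$, and hence $\Delta\le1$. Put $\theta_z=(\gamma_j^{u_z})_{j\in R}$ and $e_i=\|\hat\theta_i-\theta_{\iota(H_i)}\|_R$.

**Step 1: clustering error.** The number $\mathcal N$ of candidates in the maximization is at most $K^n(p+1)^{Dm}|\mathcal D|^{Km}$, so $\log\mathcal N\le Cnm\Delta^2$. For each candidate, put
$$Z=\sum_{i=1}^n\sum_{j\in R}\Big\{c_1\log\frac{g_{j,z_i}}{\gamma_j^{H_i}}(X^{(i)})+c_2\|g_{j,z_i}-\gamma_j^{H_i}\|^2\Big\}.$$
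Given $R$ and $H_1,\dots,H_n$, Lemma 7 and independence give $\mathbb Ee^Z\le1$. Hence the maximum of $Z$ over all candidates has mean at most $\log\mathcal N$.

Compare the maximizer with the candidate that has $N_j=\partial j$, $z_i=\iota(H_i)$, and $g^*_{j,z}$ within $\delta$ of $\gamma_j^{u_z}$. By Lemma 6, $g^*_{j,\iota(H_i)}$ is within $C\delta$ of $\gamma_j^{H_i}$. Bounding Kullback–Leibler divergence by chi-squared divergence gives
$$\mathbb E\log\big(\gamma_j^{H_i}/g^*_{j,\iota(H_i)}\big)(X^{(i)})\le C\delta^2 .$$
The maximizer has at least the pseudo-likelihood of this candidate. Therefore
$$c_2\,\mathbb E\sum_{i,j}\|\hat g_{j,\hat z_i}-\gamma_j^{H_i}\|^2\le\log\mathcal N+Cnm\delta^2 .$$
By the triangle inequality,
$$\mathbb E\,n^{-1}\sum_ie_i^2\le C\Delta^2. \tag{5}$$

**Step 2: the random subset preserves distances.** Put
$$\zeta=\max_{z,z'}\big(\|\gamma^{u_z}-\gamma^{u_{z'}}\|_V^2-2\|\theta_z-\theta_{z'}\|_R^2\big)\ge0 .$$
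Fix $z,z'$. The numbers $y_j=\beta^2\|\gamma_j^{u_z}-\gamma_j^{u_{z'}}\|^2$ lie in $[0,1]$; let $\bar y$ be their mean over $V$. For convex functions of a sum, sampling without replacement is dominated by sampling with replacement (Hoeffding, 1963, Theorem 4). Since $e^{-y}\le1-y/2$ on $[0,1]$, we get $\mathbb E\exp(-\sum_{j\in R}y_j)\le\exp(-m\bar y/2)$. Summing over pairs gives $\mathbb E\exp(m\beta^2\zeta/2)\le K^2$, so
$$\mathbb E\zeta\le C\log K/m\le C\Delta^2. \tag{6}$$

**Step 3: approximation within $\mathcal F$.** Fix $(U,J)$. The function $s(u)=P_u(X_U\in J)$ is $\kappa$-pervasive. By Lemma 8 and the definition of $\zeta$,
$$|s(u_z)-s(u_{z'})|\le L\|\theta_z-\theta_{z'}\|_R^{1/2}+L\zeta^{1/4}.$$
Define
$$F^*(\theta)=\min\Big\{1,\ \min_z\big[s(u_z)+L\|\theta-\theta_z\|_R^{1/2}\big]\Big\}.$$
Then $F^*\in\mathcal F$ and $|F^*(\theta_z)-s(u_z)|\le L\zeta^{1/4}$. Lemmas 6 and 8 also give $|s(H_i)-s(u_{\iota(H_i)})|\le CL\delta^{1/2}$. Hence
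$$|F^*(\hat\theta_i)-s(H_i)|\le CL\big(e_i^{1/2}+\zeta^{1/4}+\delta^{1/2}\big). \tag{7}$$

**Step 4: regression error.** Put $w_i=\mathbf 1\{X_U^{(i)}\in J\}-s(H_i)$ and $\hat F=\hat F_{U,J}$. By optimality of $\hat F$,
$$\sum_i\big(\hat F(\hat\theta_i)-s(H_i)\big)^2\le\sum_i\big|F^*(\hat\theta_i)-s(H_i)\big|+4\sup_{F\in\mathcal F}\Big|\sum_iw_iF(\hat\theta_i)\Big|. \tag{8}$$
The points $\hat\theta_i$ depend on the $w_i$. The Hölder constraint lets us replace them by $\theta_{\iota(H_i)}$, which gives
$$\sup_{F\in\mathcal F}\Big|\sum_iw_iF(\hat\theta_i)\Big|\le\sum_{z=1}^K\Big|\sum_{i:\,\iota(H_i)=z}w_i\Big|+L\sum_ie_i^{1/2}. \tag{9}$$

Given $H_1,\dots,H_n$, the $w_i$ are independent, centered and bounded. The first term on the right of (9) is the maximum of $2^K$ signed sums of them. The logarithm of the number of pairs $(U,J)$ is at most $C(\log p+\ell(\delta))$; in case (L) this uses $\log B\le C\log(2/\delta)$. By Hoeffding's maximal inequality, the maximum of that term over $(U,J)$ has mean at most $Cn\Delta$.

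Combining (5)–(9) with Jensen's inequality,
$$\mathbb E\max_{U,J}\frac1n\sum_i\big(\hat F_{U,J}(\hat\theta_i)-P_{H_i}(X_U\in J)\big)^2\le C(\kappa\Delta)^{1/2}.$$
Truncation cannot increase the error of the density estimate. In case (F), part (a) now follows from the Cauchy–Schwarz inequality. In case (L), the densities $S_U^u$ are Lipschitz by Lemma 6, so the mean error is at most $C\{B^{d+2}(\kappa\Delta)^{1/4}+1/B\}\le C\varepsilon$.

**Step 5: the graph.** Let $\mathcal E$ be the random error in part (a). We have $I(X_j;X_k\mid X_T,H)=\mathbb E\,\mathsf I(S_U^H)$. The estimate $\hat I(j,k\mid T)$ is within $C\mathcal E$ of $n^{-1}\sum_i\mathsf I(S_U^{H_i})$, which is an average of bounded independent variables. Thus
$$\mathbb E\max_{j,k,|T|\le d}\big|\hat I(j,k\mid T)-I(X_j;X_k\mid X_T,H)\big|\le C\varepsilon+C\sqrt{\log p/n}\le C\varepsilon .$$
With probability at least $1-C\varepsilon/\lambda$, this maximum is below $\lambda/2$.

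On that event, no linked pair is declared separated. Every nonadjacent pair is separated by some set, for example by the parents of its later member. So the skeleton is correct. A recorded set does not link its pair, so it contains the middle vertex of an unshielded triple exactly when that vertex is not a collider. This proves (b).

**Step 6: effects.** If $j\in\mathrm{pa}(k)$, the effect and its estimate are both zero. Otherwise, take $T=\mathrm{pa}(k)$. Adjustment for direct causes (Pearl, 2009, Theorem 3.2.2) gives $\mathbb E_u[X_j\mid\mathrm{do}(X_k=x)]=\mathsf M_x(S_U^u)$. For functions with values in $[c,1/c]$,
$$|\mathsf M_x(s)-\mathsf M_x(s')|\le C\int|s-s'|\,d\nu+C\int|s-s'|(x_j,x,x_T)\,d\nu(x_j,x_T).$$
Hence $n^{-1}\sum_i|\hat\tau_i-\tau_{H_i}|\le C\mathcal E$, uniformly in $k,j,x_0,x_1$.

It remains to compare $n^{-1}\sum_i\tau_{H_i}$ with $\tau$. Apply Hoeffding's maximal inequality over $k$, $j$ and one value of $x_0$ and of $x_1$ in each bin. The mean error is at most $C\Delta$. In case (L), $\tau_u$ is Lipschitz in $(x_0,x_1)$, so the remaining values add at most $C/B$. This proves (c). ∎

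### Proof of Corollary 5

By the proof of Proposition 1, Assumption 3 holds for every $\delta$, with $K\le2(1+\Lambda/\delta)^q$.

For (a), choose $\delta$ small, then $m=p_0$ large, then $C_1$ large. This makes $\varepsilon$ smaller than any given constant. Apply Theorem 4 and Markov's inequality. Step 1 of the estimator enumerates at most $(p+1)^{Dm}|\mathcal D|^{Km}$ choices of neighborhoods and functions, and for each choice it optimizes the labels separately. The other steps solve $O(p^{d+2})$ problems, each in time polynomial in $n$.

For (b), take $m=p$ and let $\delta\to0$ sufficiently slowly. ∎

## Appendix B. Technical Lemmas

Assumption 1 holds throughout. For $U\subseteq V$, let $\partial U$ be the set of moral neighbors of $U$ outside $U$. Let $\gamma_U^u$ be the density of $X_U$ given $X_{-U}$ and $H=u$.

**Lemma 6.** The moral graph has degree at most $D$. The density $\gamma_U^u$ depends only on $x_{U\cup\partial U}$. Both $\gamma_U^u$ and $S_U^u$ take values in $[\beta^{|U|},\beta^{-|U|}]$.

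For $|U|\le d+2$, changing all mechanisms by at most $\delta$ changes $\gamma_U^u$ by at most $C\delta$. In case (L), these $\gamma_U^u$ and $S_U^u$ are $C$-Lipschitz in $x$.

*Proof.* Each parent of $j$ contributes one moral neighbor, and each child at most $d$. The density $\gamma_U^u$ is the normalized product of the at most $(d+1)|U|$ mechanisms that involve $x_U$. Also $S_U^u(x)=\mathbb E_u\gamma_U^u(x\mid X_{\partial U})$. All claims follow. ∎

**Lemma 7.** There are $c_1,c_2>0$, depending only on $d$ and $\eta$, such that for every $u$, every $R\subseteq V$, and all local conditionals $(g_j)_{j\in R}$ with admissible sets,
$$\mathbb E_u\exp\sum_{j\in R}\Big\{c_1\log\frac{g_j}{\gamma_j^u}(X)+c_2\|g_j-\gamma_j^u\|^2\Big\}\le1 .$$

*Proof.* Put $U_j=\{j\}\cup\partial j\cup N_j$. Each $U_j$ has at most $2D+1$ elements, and each vertex lies in at most $2D+1$ of these sets. Say that $j$ and $l$ conflict if $U_l$ meets $U_j\cup\partial U_j$. This relation is symmetric and has degree at most $(2D+1)^2(D+1)$. So $R$ splits into $\chi=(2D+1)^2(D+1)+1$ conflict-free classes, some possibly empty.

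Fix a class $A$, and let $\mathcal G$ be generated by the variables outside $\bigcup_{j\in A}U_j$. Under $P_u$, the blocks $X_{U_j}$, $j\in A$, are independent given $\mathcal G$. By Lemma 6, each has conditional density at least $c$. Integrating first over $X_j$ gives
$$\mathbb E_u\Big[\sqrt{g_j/\gamma_j^u}\;\Big|\;\mathcal G\Big]=1-\frac12\,\mathbb E_u\Big[\int\big(\sqrt{g_j}-\sqrt{\gamma_j^u}\big)^2d\nu(x_j)\;\Big|\;\mathcal G\Big]\le1-c'\|g_j-\gamma_j^u\|^2$$
for a constant $c'>0$. The last step also uses $(\sqrt g-\sqrt\gamma)^2\ge\beta(g-\gamma)^2/4$.

The ratio $g_j/\gamma_j^u$ depends only on $X_{U_j}$. Multiplying over $j\in A$ therefore gives
$$\mathbb E_u\exp\sum_{j\in A}\Big\{\tfrac12\log(g_j/\gamma_j^u)+c'\|g_j-\gamma_j^u\|^2\Big\}\le1 .$$
Hölder's inequality over the $\chi$ classes proves the lemma, with $c_1=1/(2\chi)$ and $c_2=c'/\chi$. ∎

**Lemma 8.** For all $u,v$, we have $\mathrm{KL}(P_u\|P_v)\le Cp\,\|\gamma^u-\gamma^v\|_V$. Consequently there is $C_0\ge1$, depending only on $d$ and $\eta$, such that every $\kappa$-pervasive family satisfies
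$$\sup_x|s^u(x)-s^v(x)|\le C_0\sqrt\kappa\,\|\gamma^u-\gamma^v\|_V^{1/2}.$$

*Proof.* Let $\psi=\log(dP_u/dP_v)$. For each $j$, the function $\psi-\log(\gamma_j^u/\gamma_j^v)$ does not depend on $x_j$. The Efron–Stein inequality under the product measure $\nu$ (Efron and Stein, 1981) gives
$$\mathrm{Var}_\nu(\psi)\le\sum_j\|\log\gamma_j^u-\log\gamma_j^v\|^2\le\beta^{-2}p\,\|\gamma^u-\gamma^v\|_V^2 .$$

Let $\psi=\sum_U\psi_U$ be the orthogonal Hoeffding decomposition under $\nu$. Since $\psi=\sum_j\log(\pi_j^u/\pi_j^v)$, the component $\psi_U$ vanishes unless $U\subseteq\{j\}\cup\mathrm{pa}(j)$ for some $j$. So at most $2^{d+1}p$ components are nonzero. By Lemma 6, each satisfies $|\mathbb E_u\psi_U-\mathbb E_v\psi_U|\le C\|\psi_U\|$.

Finally, $\mathbb E_v\psi=-\mathrm{KL}(P_v\|P_u)\le0$. Hence
$$\mathrm{KL}(P_u\|P_v)\le\mathbb E_u\psi-\mathbb E_v\psi\le C\sum_{U\ne\emptyset}\|\psi_U\|\le C\sqrt{p\,\mathrm{Var}_\nu(\psi)} .$$
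This proves the first claim. The second follows from (1). ∎
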